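# On soft power diagrams of globally maximal margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** A soft power diagram separates given clusters in $\mathbb R^d$ by a common Euclidean margin, up to a number of margin errors. Borgwardt showed that the local optima of certain programs have at most $t$ margin errors and at least $t+1$ support vectors. Their margin is maximal only when the diagram itself is held fixed.

We prove that, for any given sites, the number of errors can be prescribed separately for each of the $k$ clusters. There is a diagram with at most $b_i$ errors and at least $b_i+1$ support vectors in cluster $i$, for all $i$ at once. These counts certify that its margin is the global maximum over all diagrams with these sites and error bounds. Using recent algorithms for mean-payoff games, we compute it in polynomial time.

If only the total number of errors is prescribed, the global problem is NP-hard. We give an approximation scheme whose exponent has optimal order under the Exponential Time Hypothesis. For free sites and positive margins, we approximate the global optimum at a cost that is polynomial in the number of points and in the dimension.

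## 1 Introduction

A classifier for clustered data usually has to give up some points in order to separate the others well. Its user wants to decide how many points are given up, and in which clusters. The user also wants to know that no better classifier meets the same requirements. In this paper, we provide both guarantees for classifiers that are power diagrams.

### 1.1 Motivation and state of the art

Consider $k$ depots, each serving a cluster of customers. The assignment minimizes the total squared distance for its cluster sizes exactly when a **power diagram** with the depots as sites separates the clusters [4]. Now suppose that depot $i$ may keep $b_i$ exceptional customers. We would like to draw the districts so that all other customers lie as deep inside their own district as possible. This depth is the **margin**, and the exceptions are the **margin errors**.

Borgwardt [7] introduced soft power diagrams for such tasks, extending the $\nu$-property of binary support vector machines [21]. His programs maximize the margin minus $\frac{t+1/2}{t(t+1)}$ times the sum of all violations. They are linear for fixed sites and non-convex for free sites. His main theorem [7, Sections 3.2 and 3.3] states that a local optimum has at most $t$ margin errors and at least $t+1$ support vectors, and that its margin is maximal for the diagram found.

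This does not control how the errors are distributed among the clusters, and it does not compare the diagram with any other. The loss can be large. In Section 5.2 we give a planar instance with three clusters in which one error suffices for a nonnegative margin, while the linear programs need $t\ge n/2-1$.

Global guarantees are known in related settings. Linear programs with few violated constraints can be solved [18] or approximated [3] efficiently when the number of variables is fixed. Deleting the fewest difference constraints from an infeasible system is hard in general [5]. For two classes and a free hyperplane, there are bicriteria approximation algorithms [13, 14, 15]. For many classes, a new obstacle appears: the distances between sites may have to differ by a factor exponential in $k$, which defeats the multiclass perceptron [12]. The learner of [12] for general $k$ therefore returns pairwise hyperplanes that need not form a power diagram.

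### 1.2 Results and outline

Chapter 2 fixes the terminology. All our results hold for both ways of counting errors used in [7].

Chapter 3 contains our main result, Theorems 1 and 2. For any sites and any numbers $b_i<|C_i|$, there is a soft power diagram with at most $b_i$ margin errors and at least $b_i+1$ support vectors **in every cluster** $C_i$. Its margin is **globally maximal** for these sites and error bounds, and it can be computed in polynomial time with $k$ and $d$ part of the input. For $t=\sum b_i$, this also raises the number of support vectors from $t+1$ to $t+k$.

We then prescribe only the total $t$. With $(9/\eta)^{k-1}$ calls of our algorithm, we reach the best margin for $t$ errors while making at most $(1+\eta)t$ errors (Theorem 3). Under the Exponential Time Hypothesis (ETH), the exponent cannot be lowered to $o(k)$ (Theorem 4).

In Chapter 4, the sites are free. Theorem 5 replaces local optimality by an approximation guarantee against all power diagrams, however their sites are placed. Chapter 5 treats outlier detection and least-squares thresholds.

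Unlike [7], we require $b_i<|C_i|$, so that no cluster is given up entirely. The polynomial running time in Chapter 3 rests on the 2026 preprints [9, 20], whose exponents are large. The proofs of Theorems 1, 4 and 5 do not use them.

## 2 Soft power diagrams and budgets

Let $X\subset\mathbb R^d$ consist of $n$ points, partitioned into nonempty clusters $C_1,\dots,C_k$ with $k\ge2$. Let $S=(s_1,\dots,s_k)$ be distinct **sites**, let $r_{ij}:=\|s_j-s_i\|$, and let $\gamma\in\mathbb R^k$. The **$(S,\gamma)$-power diagram** has the cells $P_i:=\{x:\delta_{ij}(x)\ge0\text{ for all }j\ne i\}$, where
$$\delta_{ij}(x):=\frac{\gamma_j-\gamma_i-(s_j-s_i)^Tx}{r_{ij}}$$
is the signed distance of $x$ to the hyperplane between $P_i$ and $P_j$. A **soft power diagram** is such a diagram together with a **margin** $\epsilon\in\mathbb R$. As in the programs of [7], all $\gamma$ and negative margins are allowed.

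An **item** of $C_i$ is a pair $(x,J)$ with $x\in C_i$, formed according to one of two conventions.

- In the **point convention**, each $x$ gives one item, with $J=\{1,\dots,k\}\setminus\{i\}$.
- In the **multiclass convention**, each $x$ gives the $k-1$ items $(x,\{j\})$ with $j\neq i$.

**Definition 1 (Margin error and support vector).** The **depth** of an item $(x,J)$ of $C_i$ is $\min_{j\in J}\delta_{ij}(x)$. The item is a **margin error** if its depth is less than $\epsilon$, and a **support vector** if its depth is at most $\epsilon$. We write $\mathrm{err}_i$ and $\mathrm{sv}_i$ for the numbers of such items of $C_i$.

The two conventions give the margin error points and the multiclass margin errors of [7], respectively. We fix either one.

**Definition 2 (Budget).** A **budget** is a vector $b\in\mathbb Z^k$ with $0\le b_i<|C_i|$ for all $i$. Its total is $|b|:=\sum_i b_i$. A soft power diagram **respects** $b$ if $\mathrm{err}_i\le b_i$ for all $i$.

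If a diagram respects a budget, every cluster contains a **clean** point, one that occurs in no margin error. For $\epsilon>0$, every cell then contains a ball and is full-dimensional.

## 3 Globally maximal margins for fixed sites

### 3.1 Bounding the number of margin errors in each cluster

We first express the counts by one map. To an item $(x,J)$ of $C_i$, assign the number
$$\min_{j\in J}\big(\gamma_j-(s_j-s_i)^Tx-\epsilon r_{ij}\big).\tag{1}$$
Let $F_\epsilon(\gamma)_i$ be the $(b_i+1)$-th smallest of these numbers over the items of $C_i$, counted with multiplicity. Let $A$ be the maximum of $|(s_j-s_i)^Tx|$ over all $i,j$ and $x\in X$. Inequalities, maxima and minima of vectors are taken coordinatewise.

**Lemma 1.**

(a) $\mathrm{err}_i\le b_i$ if and only if $\gamma_i\le F_\epsilon(\gamma)_i$. Further, $\mathrm{sv}_i\ge b_i+1$ if and only if $\gamma_i\ge F_\epsilon(\gamma)_i$.

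(b) $F_\epsilon(\gamma)$ is continuous in $(\gamma,\epsilon)$ and nondecreasing in $\gamma$. Each coordinate is strictly decreasing in $\epsilon$, and $F_\epsilon(\gamma+c\mathbf 1)=F_\epsilon(\gamma)+c\mathbf 1$ for $c\in\mathbb R$.

(c) If $\gamma\le F_\epsilon(\gamma)$, then $\gamma_i-\gamma_j\le A-\epsilon r_{ij}$ for all $i\ne j$.

*Proof.* An item of $C_i$ is a margin error exactly when (1) is less than $\gamma_i$, and a support vector exactly when (1) is at most $\gamma_i$. This gives (a). The properties in (b) hold for (1) and pass to order statistics. For (c), use (a) and apply $\delta_{ij}(x)\ge\epsilon$ to a clean point $x\in C_i$. ∎

Thus we are looking for a fixed point of some $F_\epsilon$. The following argument comes from nonlinear Perron–Frobenius theory, see Gaubert and Gunawardena [17]. We give it in full, since $\epsilon$ enters with the varying coefficients $r_{ij}$.

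**Theorem 1.** *Let $S$ be given and let $b$ be a budget. Then there is a soft power diagram $(\gamma^*,\epsilon^*)$ with sites $S$ such that*
$$\mathrm{err}_i\le b_i\quad\text{and}\quad\mathrm{sv}_i\ge b_i+1\qquad\text{for all }i\le k.\tag{2}$$
*Every diagram that satisfies (2) has the same margin, namely*
$$\epsilon_S(b):=\max\{\epsilon:\exists\gamma\ \forall i\ \ \mathrm{err}_i\le b_i\}=\min\{\epsilon:\exists\gamma\ \forall i\ \ \mathrm{sv}_i\ge b_i+1\}.$$

*Proof.* Suppose that $\gamma\le F_\epsilon(\gamma)$ and $\gamma'\ge F_{\epsilon'}(\gamma')$. We claim that $\epsilon\le\epsilon'$. Add a multiple of $\mathbf 1$ to $\gamma$ so that $\gamma\le\gamma'$, with equality in some coordinate $i$. If $\epsilon>\epsilon'$, then
$$\gamma_i\le F_\epsilon(\gamma)_i\le F_\epsilon(\gamma')_i<F_{\epsilon'}(\gamma')_i\le\gamma'_i,$$
a contradiction. By Lemma 1(a), it therefore remains to find a fixed point of some $F_\epsilon$.

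Let $\epsilon_0:=-A/\min_{i\ne j} r_{ij}$. Consider all pairs $(\gamma,\epsilon)$ with $\gamma_1=0$, $\epsilon\ge\epsilon_0$ and $\gamma\le F_\epsilon(\gamma)$. This set is closed and contains $(0,\epsilon_0)$. Lemma 1(c) bounds $\gamma$, and adding its inequalities for $(i,j)$ and $(j,i)$ gives $\epsilon\le A/r_{ij}$. So the set is compact. Choose an element $(\gamma,\epsilon^*)$ with $\epsilon^*$ maximal, and put $F:=F_{\epsilon^*}$.

The sequence $\gamma,F(\gamma),F^2(\gamma),\dots$ is nondecreasing. If it is bounded, its limit is a fixed point. Suppose it is unbounded. Lemma 1(c) applies to each of its terms, so all coordinates tend to infinity. Hence $F^m(\gamma)>\gamma$ in every coordinate for some $m$. By continuity, there is an $\epsilon>\epsilon^*$ such that $H:=F_\epsilon$ satisfies $H^m(\gamma)\ge\gamma$. For $u:=\max\{\gamma,H(\gamma),\dots,H^{m-1}(\gamma)\}$, we obtain
$$H(u)\ge\max\{H(\gamma),\dots,H^m(\gamma)\}\ge u.$$
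The pair $(u-u_1\mathbf 1,\epsilon)$ contradicts the maximality of $\epsilon^*$. ∎

In the point convention, the resulting total of $|b|+k$ support vectors is best possible. One more would require $k+1$ points of depth exactly $\epsilon$. These impose $k+1$ linear equations on the $k$ parameters $\gamma_2-\gamma_1,\dots,\gamma_k-\gamma_1,\epsilon$. The right-hand sides depend on different points, so for almost all $X$ there is no solution.

### 3.2 Computing the diagram

The iteration above has no useful time bound. We use the following result instead.

**Proposition 1 ([6, 19] and [9, 20]).** *One can decide in deterministic polynomial time whether a finite system of constraints of the forms $u\le v+c$ and $u\le\max\{v,v'\}$ has a real solution. Here $u,v,v'$ are variables, and the constants $c$ are rationals given in binary.*

This is the max-atom problem. It is polynomial-time equivalent to solving mean-payoff games [6, 19], see also [1]. A polynomial algorithm for these games is due to OpenAI [20, Theorem 11], and Comin [9, Theorem 1] gives a proof with explicit bounds. Mean-payoff games were applied to another fitting problem, tropical regression, in [2].

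As for the linear programs of [7], a statement in the bit model requires rational coefficients. Theorem 1 holds with the same proof for any positive numbers $r_{ij}=r_{ji}$. In statements on running time, we therefore take $X$, $S$ and the $r_{ij}$ as rational input. If irrational distances $r_{ij}$ are approximated within a factor $1+2^{-p}$, every depth keeps its sign and changes by at most this factor. The same then holds for $\epsilon_S(b)$.

**Theorem 2.** *A soft power diagram satisfying (2) can be computed in deterministic polynomial time.*

*Proof.* Using sorting networks, we write $F_\epsilon$ as a circuit of polynomial size whose gates are $\min$, $\max$ and addition of constants. Introduce a variable for each gate, and require it to be at most the gate's operation applied to its inputs. By monotonicity, this expresses $\gamma\le F_\epsilon(\gamma)$ in the form of Proposition 1. Negating all variables does the same for $\gamma\ge F_\epsilon(\gamma)$. In either system we may add upper and lower bounds on coordinates, by means of an extra variable that represents zero.

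*The margin.* Multiply all $(s_j-s_i)^Tx$ and $r_{ij}$ by a common denominator, so that they are integers. This only rescales $\gamma$. By (2), for each $i$ there are $j(i)\ne i$ and $x\in C_i$ with
$$\gamma^*_{j(i)}-\gamma^*_i=(s_{j(i)}-s_i)^Tx+\epsilon^*r_{i,j(i)}.$$
Sum these equations along a cycle of the map $i\mapsto j(i)$. It follows that $\epsilon^*\in[-A,A]$ is rational, with denominator at most $k\max r_{ij}$. The system $\gamma\le F_\epsilon(\gamma)$ is solvable exactly for $\epsilon\le\epsilon^*$. Hence bisection and continued fractions determine $\epsilon^*$ in polynomial time.

*The diagram.* Rescale once more so that all constants in $F:=F_{\epsilon^*}$ are integers. Then $F$ commutes with rounding all coordinates down, and with rounding them up. By Lemma 1(c), the coordinates of $\gamma^*$ differ by at most $B:=A+|\epsilon^*|\max r_{ij}$.

The set $U:=\{\gamma\ge0:\gamma\ge F(\gamma)\}$ is closed under infima and under rounding down. It contains $\gamma^*-(\min_i\gamma_i^*)\mathbf 1$. So it has a least element $u$, which is integral and lies in $[0,B]^k$. We find $u_i$ by bisection, as the least integer $c$ such that $U$ contains a vector with $\gamma_i\le c$.

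Similarly, $D:=\{\gamma\le u:\gamma\le F(\gamma)\}$ is closed under suprema and under rounding up, and it contains $\gamma^*-(\max_i\gamma_i^*)\mathbf 1$. Its greatest element $g\in[-B,B]^k$ is integral and is found in the same way.

We have $F(g)\le F(u)\le u$ and $F(g)\le F(F(g))$. Thus $F(g)\in D$, and so $F(g)\le g\le F(g)$. By Lemma 1(a), the pair $(g,\epsilon^*)$ satisfies (2). ∎

In particular, the stronger counts never cost any margin.

**Corollary 1.** *Let $t\le n-k$. Suppose a soft power diagram has at most $t$ margin errors and $\mathrm{err}_i<|C_i|$ for all $i$. Then one can compute in polynomial time a diagram with the same sites, at least the same margin, at most $t$ margin errors, and at least $t+k$ support vectors.*

*Proof.* Apply Theorems 1 and 2 to a budget $b\ge(\mathrm{err}_1,\dots,\mathrm{err}_k)$ with $|b|=t$. ∎

For $t<\min_i|C_i|$, this applies to every local optimum of the programs of [7].

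### 3.3 Bounding the total number of margin errors

For $0\le t\le n-k$, let $\epsilon^{\rm tot}_S(t)$ be the maximum of $\epsilon_S(b)$ over all budgets with $|b|\le t$. If $t<\min_i|C_i|$, this is the largest margin of any diagram with sites $S$ and at most $t$ margin errors.

**Theorem 3.** *Let $0\le t\le n-k$, let $0\le\eta\le1$, and put $t':=\min\{\lfloor(1+\eta)t\rfloor,n-k\}$. One can compute a diagram with sites $S$, margin at least $\epsilon_S^{\rm tot}(t)$, at most $t'$ margin errors, and at least $t'+k$ support vectors. This takes at most $(9/\eta)^{k-1}$ calls of the algorithm of Theorem 2 if $\eta>0$, and $\binom{t+k-1}{k-1}$ calls if $\eta=0$.*

*Proof.* Let $h:=\lfloor\eta t/k\rfloor+1$ and $q:=\lfloor t/h\rfloor$. For all nonnegative integers $q_1,\dots,q_k$ with sum $q$, form the budget
$$b_i:=\min\{hq_i+h-1,\ |C_i|-1\}.$$
Its total is at most $hq+k(h-1)\le(1+\eta)t$ and at most $n-k$. Increase it to a budget of total $t'$ and apply Theorem 2. Return a diagram of largest margin among those found.

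Let $b^*$ attain $\epsilon_S^{\rm tot}(t)$. Since $\sum_i\lfloor b_i^*/h\rfloor\le q$, one of our choices has $q_i\ge\lfloor b^*_i/h\rfloor$ for all $i$. Its budget satisfies $b\ge b^*$, so $\epsilon_S(b)\ge\epsilon_S(b^*)$.

There are $\binom{q+k-1}{k-1}$ choices. For $\eta=0$ we have $q=t$. For $\eta>0$ we have $q\le k/\eta\le2(k-1)/\eta$, so their number is at most $(e(1+2/\eta))^{k-1}\le(9/\eta)^{k-1}$. ∎

Next we show that the linear exponent is needed. Sidon-type sets, which we use for this purpose, are a standard tool in reductions to difference constraints; compare [11]. Let $|I|$ denote the input length.

**Theorem 4.** *It is NP-hard to decide whether $\epsilon_S^{\rm tot}(t)\ge0$. Under ETH, there is no computable $f$ such that this can be decided in time $f(k)|I|^{o(k)}$, or such that the guarantee of Theorem 3 can be achieved in time $f(k)(1/\eta)^{o(k)}|I|^{O(1)}$.*

*Proof.* We reduce from Multicolored Clique, which is NP-hard and has no $f(k)N^{o(k)}$ algorithm under ETH [10, Chapters 13 and 14]. The vertices $1,\dots,N$ are partitioned into independent sets $V_1,\dots,V_k$, and a clique of size $k$ is sought. We may assume that $k\ge3$ and that the edge set $E$ joins every two parts.

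Put $p_a:=a+Ka^2+K^2a^3$ with $K:=4N^2$. A sum $p_a+p_{a'}+p_{a''}$ determines the first three power sums of $a,a',a''$, and hence this multiset. Adding a common summand shows that sums of two of the $p_a$ determine their summands as well.

Let $s_i$ be the $i$-th unit vector of $\mathbb R^k$. For each edge and each of its two orientations $(a,c)$, with $a\in V_i$ and $c\in V_j$, put a point $x$ into $C_i$. Its $i$-th coordinate is $0$ and its $j$-th coordinate is $p_c-p_a$. Its other coordinates equal $-p_N-l$, where $l\geq1$ is the serial number of the point. These $2|E|$ points are distinct. Let $t:=|E|-\binom k2$ and consider margin $0$.

The point $x$ has $\delta_{ij}(x)\ge0$ exactly when $\gamma_j-\gamma_i\ge p_c-p_a$. Call the edge **tight** if equality holds. The two points of an edge impose opposite inequalities, so every edge that is not tight causes a margin error.

Suppose $a_1,\dots,a_k$ with $a_i\in V_i$ form a clique, and put $\gamma_i:=p_{a_i}$. The coordinates $-p_N-l$ then cause no errors. So a tight edge causes no error, and every other edge causes exactly one. The clique edges are tight. Hence there are at most $t$ errors, and fewer than $|C_i|$ in each $C_i$. Thus $\epsilon_S^{\rm tot}(t)\ge0$.

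Conversely, suppose any $\gamma$ has at most $t$ errors at margin $0$. Then at least $\binom k2$ edges are tight. Two tight edges $ac$ and $a'c'$ between $V_i$ and $V_j$ satisfy $p_c+p_{a'}=p_{c'}+p_a$, so they coincide. Thus each pair of parts has exactly one tight edge. For three parts, let these edges be $ac$, $c'e$ and $e'a'$, where $a,a'$ lie in the first part, $c,c'$ in the second, and $e,e'$ in the third. Adding their equations gives $p_c+p_e+p_{a'}=p_a+p_{c'}+p_{e'}$. So $a=a'$, $c=c'$ and $e=e'$. Hence the tight edges form a clique.

For the last assertion, choose $\eta=1/(t+1)$. Then $t'=t$, and the returned margin is nonnegative exactly when there is a clique. ∎

## 4 Free sites

We now compete with all power diagrams. Already for two classes, under ETH, a constant-factor approximation of the number of errors requires time exponential in a power of the inverse margin [13].

**Theorem 5.** *Let $X\subset\mathbb Q^d$ lie in the ball of radius $R$ about the origin. Let $0<\epsilon\le R$, $0<\eta<1$ and $\alpha>1$, with all these parameters rational. There is a number*
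$$M=O\Big(k^3\Big(\frac R{\eta\epsilon}\Big)^2\log\frac{kR}{\eta\epsilon}\Big)$$
*and a randomized algorithm, with running time polynomial in $|I|$ and $M$, that has the following property.*

*Suppose some soft power diagram, with arbitrary sites, has margin $\epsilon$ and respects a given budget $b$. Then, with probability at least $(1-1/\alpha)^M$, the algorithm returns a soft power diagram of margin $(1-\eta)\epsilon$ with $\mathrm{err}_i\le\alpha b_i$ for all $i$. Otherwise it reports failure.*

*If the algorithm is given only a number $t\ge|b|$, the same holds with the conclusion $\sum_i\mathrm{err}_i\le\alpha t$.*

For $\alpha=1+\eta$, the expected number of runs until success is at most $(2/\eta)^M$, which depends on neither $n$ nor $d$. For $\alpha=M$, it is at most $4$. If the numbers $\lfloor\alpha b_i\rfloor$ form a budget, Theorem 1 applied to the returned sites adds the support vector counts without lowering the margin.

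Throughout this chapter, let $0<\theta\le\frac12$ and
$$\beta:=\frac\theta{16k},\qquad M:=\lceil2k\beta^{-2}\ln(1/\beta)\rceil.$$

### 4.1 Bounding the spread of the sites

The distances between the unknown sites can have arbitrary ratios. We first bound these ratios, at the price of a small change in the directions.

**Lemma 2.** *For distinct $w_1^*,\dots,w_k^*\in\mathbb R^{d+1}$, there are distinct $w_1^\circ,\dots,w_k^\circ\in\mathbb R^{d+1}$ with the following properties.*

*(a) The ratio of their largest to their smallest distance is at most $\beta^{-(k-1)}$.*

*(b) If $\|z\|\le1$ and $(w_i^*-w_j^*)^Tz\ge2\theta\|w_i^*-w_j^*\|$, then $(w_i^\circ-w_j^\circ)^Tz\ge\theta\|w_i^\circ-w_j^\circ\|$.*

*Proof.* Take a Euclidean minimum spanning tree of the $w_i^*$, with edge lengths $\ell_1\ge\dots\ge\ell_{k-1}$. Define
$$\ell_1':=\ell_1,\qquad\ell'_{a+1}:=\ell'_a\max\{\ell_{a+1}/\ell_a,\ \beta\}.$$
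Let the $w_i^\circ$ realize the same tree with the same edge directions and the lengths $\ell'_a$. The $\ell'_a$ are nonincreasing, and the factors $\lambda_a:=\ell_a'/\ell_a$ are nondecreasing. If $c>a$ and $\lambda_c>\lambda_a$, one of the intermediate maxima equals $\beta$, so $\ell'_c\le\beta\ell'_a$.

Fix $i\ne j$, and let $a$ be the smallest index on the tree path between them. Put $u:=\lambda_a(w_i^*-w_j^*)$. Minimality of the tree gives $\|w_i^*-w_j^*\|\ge\ell_a$, so $\|u\|\ge\ell'_a$. Summing over the edges $c$ of the path, we obtain
$$\|w_i^\circ-w_j^\circ-u\|\le\sum_c(\lambda_c-\lambda_a)\ell_c\le k\beta\ell_a'\le\tfrac\theta2\|u\|.$$
In particular, $\frac34\|u\|\le\|w_i^\circ-w_j^\circ\|\le\frac54\|u\|$.

All distances therefore lie between $\frac34\beta^{k-2}\ell_1$ and $(k-1)\ell_1$, which gives (a). Under the hypothesis of (b), we have $(w_i^\circ-w_j^\circ)^Tz\ge\frac32\theta\|u\|\ge\theta\|w_i^\circ-w_j^\circ\|$. ∎

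### 4.2 A rescaled update

The remaining ratio is exponential in $k$, so we need a method that pays only for its logarithm. We combine perceptron steps with rank-one rescalings, an idea familiar from the ellipsoid method and from [8, 16]. Here the rescaling acts only on the cluster indices. This keeps $d$ out of the bound.

We represent $w_1,\dots,w_k\in\mathbb R^{d+1}$ with $w_k=0$ by the matrix $W$ with rows $w_1^T,\dots,w_{k-1}^T$. Let $e_1,\dots,e_{k-1}$ be the unit vectors of $\mathbb R^{k-1}$, let $e_k:=0$, and put $v_{ij}:=e_i-e_j$. Then $W^Tv_{ij}=w_i-w_j$.

Let $\rho:=1+\beta^2$. Start with $G_0:=0$ and the positive definite matrix $L_0:=\sum_{i<j}v_{ij}v_{ij}^T$. The $m$-th iterate is $W_m:=L_m^{-1}G_m$. An **update** receives some $v=v_{ij}$ with $i\neq j$, and a vector $z$ with $\|z\|\le1$ and $v^TW_mz\le0$. It takes the integer power of two $\sigma$ with $\sigma^2/4<v^TL_m^{-1}v\le\sigma^2$, and sets
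$$G_{m+1}:=G_m+\frac{\beta\rho^m}\sigma\,vz^T,\qquad L_{m+1}:=L_m+\frac{\beta\theta}{\sigma^2}\,vv^T.\tag{3}$$

**Lemma 3.** *Suppose there are distinct $w_1^*,\dots,w_k^*$ such that every update satisfies $(w_i^*-w_j^*)^Tz\ge2\theta\|w_i^*-w_j^*\|$. Then there are at most $M$ updates.*

*Proof.* Take the $w_i^\circ$ from Lemma 2. Translate and scale them so that $w_k^\circ=0$ and $\sum_{i<j}\|w_i^\circ-w_j^\circ\|^2=1$. Their largest distance is at least $1/k$, so each distance is at least $\beta^{k-1}/k\ge2\beta^k$.

Put $\psi_m:=\operatorname{tr}(G_m^TL_m^{-1}G_m)$ and $V_m:=\operatorname{tr}(W^{\circ T}L_mW^\circ)$. We prove by induction that
$$\psi_m\le\rho^{2m}-1\qquad\text{and}\qquad V_m\le1+2\operatorname{tr}(W^{\circ T}G_m).\tag{4}$$
Both hold for $m=0$. By the Cauchy–Schwarz inequality, (4) implies $V_m\le1+2\sqrt{V_m\psi_m}$, and hence
$$\sqrt{V_m}\le\sqrt{\psi_m}+\sqrt{\psi_m+1}\le2\rho^m.\tag{5}$$

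Assume (4) for $m$. From $L_{m+1}\succeq L_m$ and $v^TW_mz\le0$, we get
$$\psi_{m+1}\le\operatorname{tr}(G_{m+1}^TL_m^{-1}G_{m+1})\le\psi_m+\beta^2\rho^{2m}\le\rho^{2m+2}-1.$$
Next, $r:=\|W^{\circ T}v\|$ satisfies $r\le\sqrt{v^TL_m^{-1}v}\,\sqrt{V_m}\le2\sigma\rho^m$. Lemma 2(b) gives $v^TW^\circ z\ge\theta r$. Therefore
$$V_{m+1}-V_m=\frac{\beta\theta r^2}{\sigma^2}\le\frac{2\beta\rho^m}\sigma\,\theta r\le2\operatorname{tr}\big(W^{\circ T}(G_{m+1}-G_m)\big).$$
This completes the induction.

We now compare determinants. Each update multiplies $\det L_m$ by at least $1+\beta\theta/4=1+4k\beta^2\ge\exp(3k\beta^2)$.

On the other hand, $L_m=\sum_{i<j}c_{ij}v_{ij}v_{ij}^T$ with $c_{ij}>0$, and $V_m=\sum_{i<j}c_{ij}\|w_i^\circ-w_j^\circ\|^2$. By (5), every $c_{ij}$ is at most $\rho^{2m}\beta^{-2k}$. Thus $L_m\preceq\rho^{2m}\beta^{-2k}L_0$. Taking logarithms of determinants gives
$$3k\beta^2m\le(k-1)\big(2\beta^2m+2k\ln(1/\beta)\big).$$
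Hence $m\le2k\beta^{-2}\ln(1/\beta)$. ∎

### 4.3 Bounding the number of margin errors

To avoid the unknown outliers, we update with a randomly chosen violated item. This device is due to Diakonikolas, Kane and Manurangsi [14], who use it for halfspaces.

Scale the data so that $R=1$, and set $\theta:=\eta\epsilon/20$. Write $w_i=(s_i,-\gamma_i)$ and $\hat x:=(x,1)$. For distinct sites, $(w_i-w_j)^T\hat x=r_{ij}\delta_{ij}(x)$. Call an item $(x,J)$ of $C_i$ **bad** for $W$ if some $j\in J$ satisfies
$$(w_i-w_j)^T\hat x\le(1-\eta)\epsilon\,\|s_j-s_i\|.\tag{6}$$
If $b$ is given, the items of each $C_i$ form a **group** with **allowance** $b_i$. If only $t$ is given, all items form one group with allowance $t$.

**Algorithm 1 (soft power diagram with free sites).**

- **Input:** the clustering, $\epsilon$, $\eta$, $\alpha$, and $b$ or $t$.
- **Output:** sites $S$ and a vector $\gamma$, or failure.

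For $m=0,\dots,M$:

1. If in each group the number of bad items for $W_m$ is at most $\alpha$ times the allowance, return $W_m$. Otherwise, if $m=M$, report failure.
2. From a group that exceeds this bound, draw a bad item $(x,J)$ uniformly at random. Let $C_i$ be its cluster, and let $j\in J$ satisfy (6).
3. Put $y:=x+(1-\eta)\epsilon\,(s_j-s_i)/\|s_j-s_i\|$, or $y:=x$ if $s_i=s_j$. Round each coordinate of $y$ to an adjacent multiple of $\eta\epsilon/(2d)$, in a direction that does not increase $(w_i-w_j)^T\hat y$.
4. Perform the update (3) with $v_{ij}$ and $z:=\hat y/3$.

*Proof of Theorem 5.* By (6), Step 3 yields $(w_i-w_j)^T\hat y\le0$. Further, $\|y-x\|\le(1-\eta/2)\epsilon$, so $\|y\|\le2$ and $\|z\|\le1$. Thus Step 4 is a valid update.

Let $W^*$ describe the diagram in the hypothesis, with signed distances $\delta^*_{ij}$ and site distances $r^*_{ij}$. Clean points $x'\in C_i$ and $x''\in C_j$ satisfy
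$$(s_j^*-s_i^*)^Tx'\le\gamma_j^*-\gamma_i^*\le(s_j^*-s_i^*)^Tx''.$$
Hence $|\gamma_j^*-\gamma_i^*|\le r^*_{ij}$ and $\|w_i^*-w_j^*\|\le\sqrt2\,r^*_{ij}$.

Call a draw **good** if the item is not a margin error of $W^*$. The function $\delta^*_{ij}$ is $1$-Lipschitz, so a good draw has $\delta^*_{ij}(y)\ge\eta\epsilon/2$. It follows that
$$(w_i^*-w_j^*)^Tz\ge\frac{\eta\epsilon}6\,r^*_{ij}\ge2\theta\|w_i^*-w_j^*\|,$$
which is the hypothesis of Lemma 3.

Given the past, each draw is good with probability at least $1-1/\alpha$. So all draws are good with probability at least $(1-1/\alpha)^M$. In this event the algorithm cannot fail: otherwise a further good draw would be available at $m=M$, giving $M+1$ updates contrary to Lemma 3.

The returned sites may coincide. In that case we add $i\tau$ to the first coordinate of each $s_i$, for a small $\tau>0$. Items that are not bad satisfy strict inequalities, each involving rationals and one square root. Hence a $\tau$ of polynomial bit length makes the sites distinct and creates no new bad item. An item that is not bad then has depth greater than $(1-\eta)\epsilon$, which proves the error bounds.

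It remains to bound the running time. In every run, $vv^T\preceq\sigma^2L_m$, so $L_0\preceq L_m\preceq2^mL_0$ and $|\log\sigma|=O(m+\log k)$. The vectors $z$ are bounded and lie on a fixed rational grid. So all entries in (3) have bit length polynomial in $|I|$ and $M$. The test (6) and the rounding in Step 3 each involve one square root, and can be carried out exactly. ∎

## 5 Applications

### 5.1 Outlier detection

Given sites and a budget $b$, we compute the diagram of Theorem 2 and report its margin errors as outliers. At most $b_i$ of them belong to $C_i$. By Theorem 1, no other choice of at most $b_i$ outliers per cluster permits a larger margin for these sites. A user can verify this optimality without repeating the computation, by checking the counts (2).

### 5.2 Least-squares thresholds

In [7, Section 4.2], the distance of a clustering from a least-squares assignment is measured by the least $t$ for which the linear program returns a nonnegative margin. Call this number $t_{\rm LP}$. For $t\ge1$, the program maximizes
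$$\Theta:=\epsilon-f_t\sum\xi,\qquad f_t:=\frac{t+1/2}{t(t+1)},$$
where each item contributes $\xi=\max\{0,\epsilon-\text{depth}\}$. For $t=0$, it maximizes the margin without errors.

The corresponding exact quantity is $t_{\rm opt}:=\min\{t:\epsilon_S^{\rm tot}(t)\ge0\}$. If it exists, we can apply Theorem 3 for $t=0,1,\dots$ until the margin is nonnegative. This finds a diagram with at most $(1+\eta)t_{\rm opt}$ errors in time $(9/\eta)^{k-1}|I|^{O(1)}$. The linear programs have no comparable guarantee.

**Proposition 2.** *For every $m\ge2$, there is an instance with $d=2$, $k=3$ and $n=2m+2$ such that $t_{\rm opt}=1$ and $t_{\rm LP}\ge m$.*

*Proof.* Let $a:=1/m$ and $h:=\sqrt{1-a^2}$. Take the sites $(-a,0)$, $(a,0)$, $(0,h)$ and the clusters
$$C_1=\{(\pm1,-2)\},\qquad C_2=\{(l,al/h):l=1,\dots,m\},\qquad C_3=\{(-l,al/h):l=1,\dots,m\}.$$
Their signed distances are
$$\begin{aligned}
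\delta_{12}&=\tfrac m2(\gamma_2-\gamma_1)\mp1,&\delta_{13}&=\gamma_3-\gamma_1+2h\mp a,\\
\delta_{21}&=\tfrac m2(\gamma_1-\gamma_2)+l,&\delta_{23}&=\gamma_3-\gamma_2,\\
\delta_{31}&=\gamma_1-\gamma_3,&\delta_{32}&=\gamma_2-\gamma_3+2al.
\end{aligned}$$
For $\gamma=0$ and $\epsilon=0$, the only error is given by $\delta_{12}$ at $o:=(1,-2)$. So $t_{\rm opt}\le1$.

Now consider any diagram with $\epsilon\ge0$ and fewer than $m$ errors. Clean points of $C_2$ and $C_3$ give $\gamma_3-\gamma_2\ge\epsilon$ and $\gamma_1-\gamma_3\ge\epsilon$. Hence $\delta_{12}(o)\le-m\epsilon-1$. In particular there is an error, so $t_{\rm opt}=1$ and $t_{\rm LP}\ne0$. For $1\le t<m$ we have $f_t>1/m$, and thus
$$\Theta\le\epsilon-\frac{(m+1)\epsilon+1}m\le-\frac1m.$$
However, with $g:=1/(m+1)$, the choice $\gamma=(-g,g,0)$ and $\epsilon=-g$ has no errors and attains $\Theta=-g>-1/m$.

For these $t$, the program is bounded: averaging the constraints for $\delta_{23}$ and $\delta_{32}$ gives $\epsilon\le\text{const}+\frac1{2m}\sum\xi$. By the main theorem of [7], each optimum has at most $t<m$ errors. By the comparison above, its margin is negative. ∎

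## References

1. M. Akian, S. Gaubert, A. Guterman. Tropical polyhedra are equivalent to mean payoff games. *Int. J. Algebra Comput.* 22, 2012.
2. M. Akian, S. Gaubert, Y. Qi, O. Saadi. Tropical linear regression and mean payoff games: or, how to measure the distance to equilibria. arXiv:2106.01930.
3. B. Aronov, S. Har-Peled. On approximating the depth and related problems. *SIAM J. Comput.* 38, 2008.
4. F. Aurenhammer, F. Hoffmann, B. Aronov. Minkowski-type theorems and least-squares clustering. *Algorithmica* 20, 1998.
5. K. Bérczi, A. Göke, L. M. Mendoza-Cadena, M. Mnich. Resolving infeasibility of linear systems: a parameterized approach. arXiv:2209.02017.
6. M. Bezem, R. Nieuwenhuis, E. Rodríguez-Carbonell. Hard problems in max-algebra, control theory, hypergraphs and other areas. *Inf. Process. Lett.* 110, 2010.
7. S. Borgwardt. On soft power diagrams. arXiv:1307.3949.
8. N. Cesa-Bianchi, A. Conconi, C. Gentile. A second-order perceptron algorithm. *SIAM J. Comput.* 34, 2005.
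9. C. Comin. Explicit strongly polynomial bounds for mean-payoff and parity games. arXiv:2612.09645.
10. M. Cygan et al. *Parameterized Algorithms.* Springer, 2015.
11. K. K. Dabrowski, P. Jonsson, S. Ordyniak, G. Osipov. Algorithms and complexity of difference logic. arXiv:2402.03273.
12. I. Diakonikolas, G. Iakovidis, M. Ma. Polynomial-time robust multiclass linear classification under Gaussian marginals. arXiv:2605.21428.
13. I. Diakonikolas, D. M. Kane, P. Manurangsi. Nearly tight bounds for robust proper learning of halfspaces with a margin. *NeurIPS*, 2019.
14. I. Diakonikolas, D. M. Kane, P. Manurangsi. The complexity of adversarially robust proper learning of halfspaces with agnostic noise. arXiv:2007.15220.
15. H. Ding. Sublinear time algorithms for several geometric optimization (with outliers) problems in machine learning. arXiv:2301.02870.
16. J. Dunagan, S. Vempala. A simple polynomial-time rescaling algorithm for solving linear programs. *Math. Program.* 114, 2008.
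17. S. Gaubert, J. Gunawardena. The Perron–Frobenius theorem for homogeneous, monotone functions. *Trans. Amer. Math. Soc.* 356, 2004.
18. J. Matoušek. On geometric optimization with few violated constraints. *Discrete Comput. Geom.* 14, 1995.
19. R. H. Möhring, M. Skutella, F. Stork. Scheduling with AND/OR precedence constraints. *SIAM J. Comput.* 33, 2004.
20. OpenAI. Strongly polynomial linear programming. Preprint, 2026.
21. B. Schölkopf, A. J. Smola, R. C. Williamson, P. L. Bartlett. New support vector algorithms. *Neural Comput.* 12, 2000.
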